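# Sharp Limits on Predicting the Error of Compressive Fisher Discriminants from a Smaller Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner who holds data compressed to $k$ dimensions would like to know how accurate the Fisher linear discriminant (FLD) would be with $K\gg k$ dimensions. We determine how well this can be predicted as $k\to\infty$, for Gaussian projections, two Gaussian classes with a shared trace class covariance, and unlimited compressed training data. The means are arbitrary, and the rescaled spectrum is assumed to have a non-degenerate limit. The ridge-regularised class separation can be estimated within the factor $\coth((\frac14+o(1))\,\omega\log k)$, where $\omega$ is a harmonic measure defined by the effective dimension at complex ridges. For ridges below the directly accessible range but not polynomially small, this is optimal once $O(\log k)$ eigenvalues may be added to the covariance. If the non-zero eigenvalues are $(1+o(1))j^{-\alpha}$, the error rate at dimension $K$ can be predicted consistently if and only if $K=o(k(\log k)^{2/\alpha})$. The main ingredient is a dimension-free information bound for the compressed mean and covariance.

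**Keywords:** random projection, effective dimension, Fisher discriminant classification, minimax estimation, harmonic measure

## 1. Introduction

Consider two equally likely classes $\mathcal N(\mu_0,\Sigma)$ and $\mathcal N(\mu_1,\Sigma)$ in $\mathbb R^d$, where $d=\infty$ is allowed and $\mathrm{Tr}\,\Sigma<\infty$. Put $\mu=\mu_1-\mu_0\ne0$, and let $\lambda_j$ be the eigenvalues of $\Sigma$. A compressive learner sees the inputs through a $k\times d$ matrix $R$ of independent standard Gaussians. From an unlimited training set it learns
$$b=R\mu,\qquad W=R\Sigma R^T .$$
Its FLD then has error $\Phi(-\sqrt{\Delta_k}/2)$, where $\Delta_k=b^TW^{-1}b$ and $\Phi$ is the standard Gaussian distribution function.

Durrant & Kabán (2010) bounded the error of compressive FLD, and Kabán (2015) gave bounds in which an effective dimension replaces $d$. Such bounds are written in terms of the uncompressed problem. They do not tell the owner of a compressed data set whether more projections would have helped. We ask how far beyond $k$ the curve $K\mapsto\Delta_K$ can be predicted from $(b,W)$.

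Compression acts like a ridge (Dereziński et al., 2020; LeJeune et al., 2024). Under a regularity condition, $\Delta_K$ is close to $\Delta(t_K)$, where
$$\Delta(t)=\mu^T(\Sigma+t)^{-1}\mu,\qquad \mathrm{df}(t)=\mathrm{Tr}\,\Sigma(\Sigma+t)^{-1},\qquad \mathrm{df}(t_K)=K .$$
So the task is to estimate $\Delta(t)$ for small $t$. The answer depends on the following notions.

**Definition 1** *The effective dimension of $\Sigma$ at $w\in\mathbb C\setminus[0,\infty)$ is*
$$r(w)=\sum_j\frac{\lambda_j^2}{|\lambda_j-w|^2}.$$
*A sequence $\Sigma=\Sigma_k$ has **profile** $\sigma$ if the measures $k^{-1}\sum_j\lambda_j^2(1+\lambda_j)^{-2}\delta_{\lambda_j}$ converge weakly on $[0,\infty]$ to a probability measure $\sigma\neq\delta_\infty$. In that case put*
$$\Psi(w)=\int\frac{(1+x)^2}{|x-w|^2}\,d\sigma(x),\qquad \Omega=\{w\in\mathbb C:\Psi(w)>1\}.$$
*Let $\omega(t)$ be the probability that planar Brownian motion started at $-t$ reaches the complement of $\Omega$ before it hits $[0,\infty)$.*

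Thus $r/k\to\Psi$ locally uniformly off $[0,\infty)$. If the rank exceeds $k$, we can choose the unit of variance so that $r(-1)=k$, and then a limit exists along a subsequence. The real restriction is $\sigma\ne\delta_\infty$. It excludes, for instance, exponentially decaying spectra and ranks $(1+o(1))k$.

We show that $\Delta(t)$ can be estimated within the factor $\coth((\frac14+o(1))\omega(t)\log k)$. For $k^{-o(1)}\le t\le t_0<1$, this is optimal in a small neighbourhood of every spectrum that has a profile. Since $\omega(t)\asymp\sqrt t$, consistent estimation is possible down to the scale $t\asymp1/\log^2k$ and no further.

The closest earlier results are the equivalences of LeJeune et al. (2024), for bounded spectra and $d$ proportional to $k$. By adding a possibly negative ridge to $W$, they reach $\Delta(t)$ for $t>1$ in our units. We know of no earlier estimator or lower bound for $t<1$ in this model. Kong & Valiant (2017, 2018) estimate spectra and learnability from few uncompressed samples, using polynomial approximation. The lower bounds of Li et al. (2014), Brennan et al. (2022) and Yang (2026) for sketches and Wishart matrices concern the spectrum alone.

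Our question is modelled on the unseen species problem, where $n$ observations predict the yield of about $n\log n$ (Orlitsky et al., 2016). Polyanskiy & Wu (2019) treated that problem by complex analysis, and Grabovsky & Hovsepyan (2021) studied a related deterministic extrapolation problem for analytic functions. The extra difficulty here is to prove that the whole pair $(b,W)$ is no more useful than noisy values of one analytic function.

Section 2 shows that the function $G(w)=\mu^T(\Sigma-w)^{-1}\mu$ is revealed outside $\Omega$ and hidden inside it. Section 3 derives the prediction limits.

## 2. New Dimension-free Bounds on What a Random Projection Reveals

### 2.1. Background

We work in an eigenbasis of $\Sigma$. Then $b=\sum_j\mu_jg_j$ and $W=\sum_j\lambda_jg_jg_j^T$, with independent columns $g_j\sim\mathcal N(0,I_k)$ and with $\mu_j$ now denoting the coordinates of $\mu$. Constants $c,C>0$ may depend on fixed parameters and domains, but never on $k$, $d$ or $\mu$.

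The following is a slightly weakened form of the lower estimate in Lemma 4 of Kabán (2015). It follows from Gordon's inequality and Gaussian concentration.

**Lemma 2** *If $0\preceq\Sigma\preceq I$ and $\epsilon>0$, then $\lambda_{\min}(W)^{1/2}\ge\sqrt{\mathrm{Tr}\,\Sigma}-\sqrt k-1-\epsilon$ with probability at least $1-e^{-\epsilon^2/2}$.*

We also use the leave-one-out method (Silverstein & Bai, 1995). For $y=\mathrm{Im}\,z>0$, let $Q=(W-z)^{-1}$ and $s=s(z)=\mathrm{Tr}\,Q$. A superscript $S$ means that the columns in $S$ are removed, and $\xi_j^S=g_j^TQ^Sg_j$ for $j\in S$. Then $\|Q^S\|\le1/y$, and removing one column changes $s$ by at most $1/y$. For $i\ne j$, the Sherman–Morrison formula gives
$$g_j^TQg_j=\frac{\xi_j^j}{1+\lambda_j\xi_j^j},\qquad g_i^TQg_j=\frac{g_i^TQ^{ij}g_j}{(1+\lambda_i\xi_i^i)(1+\lambda_j\xi_j^{ij})}.\tag{1}$$
The denominators are controlled by the elementary inequality
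$$\frac{1+\lambda}{|1+\lambda\xi|}\le\frac{1+|\xi|}{\mathrm{Im}\,\xi}\qquad(\lambda\ge0,\ \mathrm{Im}\,\xi>0).\tag{2}$$

### 2.2. The region that is revealed

The first bound makes no assumption on the spectrum, and holds on a set that the learner can compute.

**Lemma 3** *For $\eta\in(0,1)$, let $Z_\eta=\{z:\mathrm{Im}\,z\ge\eta k,\ \mathrm{Im}\,s(z)\ge\eta\}$. If $k\ge k_0(\eta)$, then*
$$\mathrm E\sup_{z\in Z_\eta}\big|b^TQb-G(-1/s(z))\big|^2\le C(\eta)\,G(-1)^2/k .$$
*The same holds with $\mathrm{Tr}\,WQ$ in place of $b^TQb$ and $\sum_j\lambda_j/(\lambda_j-w)$ in place of $G(w)$.*

**Proof.** Fix $z$ with $y\ge\eta k/2$, and let $A_\theta$ be the event $\mathrm{Im}\,s\ge\theta$. For $|S|\le2$ and large $k$,
$$A_{\eta/2}\subset\{\mathrm{Im}\,s^S\ge\eta/3\}\subset A_{\eta/4}.$$
Condition on $W^S$ in the middle event. Since $\|Q^S\|_F\le C/\sqrt k$, the variables $\sqrt k(\xi_j^S-s^S)$ and, for $S=\{i,j\}$, $\sqrt k\,g_i^TQ^Sg_j$ have bounded moments of every fixed order. The matrix $\mathrm{Im}\,Q^S$ is positive, with norm at most $1/y$ and trace at least $\eta/3$. Hence the conditional Laplace transform of $\mathrm{Im}\,\xi_j^S$ at $x>0$ is at most $(1+2x/y)^{-y\eta/6}$. Its negative moments of any fixed order are therefore bounded for large $k$.

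Put $e_{ij}=g_i^TQg_j-\delta_{ij}s/(1+\lambda_js)$. By (1), (2) and Hölder's inequality,
$$\mathrm E\,|e_{ij}|^2\mathbf 1_{A_{\eta/2}}\le\frac{C\Pr(A_{\eta/4})}{k(1+\lambda_i)^2(1+\lambda_j)^2}.$$
The error to be bounded is $e(z)=\sum_{i,j}\mu_i\mu_je_{ij}$. Changing the sign of a column preserves $W$, so the variables $e_{ij}\mathbf 1_{A_{\eta/2}}$ with $i<j$ are orthogonal. Using the triangle inequality for the diagonal terms, we get
$$\mathrm E\,|e(z)|^2\mathbf 1_{A_{\eta/2}}\le Ck^{-1}G(-1)^2\Pr(A_{\eta/4}).\tag{3}$$

The set $\{z:\mathrm{Im}\,s(z)\ge\eta/4\}$ has area at most $Ck^2$, because $\mathrm{Im}\,s\le k/y$ and $\mathrm{Im}\,s$ has integral $\pi k$ on each horizontal line. Integrating (3) in $z$ gives $\mathrm E\int_{Z_{\eta/2}}|e|^2\le Ck\,G(-1)^2$. Since $|s'|\le k/y^2$, each point of $Z_\eta$ is the centre of a disc of radius $\eta^3k/8$ inside $Z_{\eta/2}$. The function $e$ is analytic, so the mean value inequality proves the first claim. For the second, take $\mu_j^2=\lambda_j$ and keep only the diagonal terms. □

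Next we find which points have the form $-1/s(z)$. Define
$$z(w)=kw-\sum_j\frac{\lambda_jw}{\lambda_j-w},\qquad\text{so that}\qquad \mathrm{Im}\,z(w)=(k-r(w))\,\mathrm{Im}\,w.\tag{4}$$

**Lemma 4** *If $\mathrm{Im}\,w\ge\eta$, $|w|\le1/\eta$, $r(w)\le(1-\eta)k$ and $k\ge k_0(\eta)$, then $\mathrm E|s(z(w))+1/w|^2\le C(\eta)/k$.*

**Proof.** Write $z=z(w)$, $\xi_j=\xi_j^j$ and $s_0=\mathrm Es$. The hypotheses give $y\ge\eta^2k$ and $\sum_j\min(1,\lambda_j)^2\le Ck$. From $|s-s^j|\le\min(1/y,\lambda_j\|g_j\|^2/y^2)$ and the Efron–Stein inequality,
$$\|s-s^j\|_{L^2}\le C\min(1,\lambda_j)/k,\qquad \mathrm{Var}\,s\le C/k,\qquad\|\xi_j-s_0\|_{L^2}\le C/\sqrt k.\tag{5}$$

Choose $M=M(\eta)$ so that at most $(1-\eta/2)k$ eigenvalues exceed $M$. Let $W'$ be the part of $W$ formed by the other eigenvalues, and let $a$ be their sum. Then $|z-a|\le Ck$ and $\mathrm E\|W'-aI\|_F^2\le Ck^3$. By interlacing, at least $\eta k/5$ eigenvalues of $W$, and of each $W^j$, lie within $\Lambda k$ of $z$, where
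$$\Lambda=C\big(1+k^{-3/2}\|W'-aI\|_F\big).$$
This variable has bounded moments, by the equivalence of moments of Gaussian chaos. It follows that $\mathrm{Im}\,s_0\ge c$. It also follows that $\mathrm{Im}\,\xi_j\ge c\chi^2/(k\Lambda^2)$ for a chi-square variable with $\lfloor\eta k/5\rfloor$ degrees of freedom. So by (2), $(1+\lambda_j)/|1+\lambda_j\xi_j|$ has a bounded fourth moment.

We have $k+zs=\mathrm{Tr}\,WQ=\sum_j\lambda_j\xi_j/(1+\lambda_j\xi_j)$, and
$$\frac{\lambda\xi}{1+\lambda\xi}-\frac{\lambda s_0}{1+\lambda s_0}=\frac{\lambda(\xi-s_0)}{(1+\lambda s_0)^2}-\frac{\lambda^2(\xi-s_0)^2}{(1+\lambda s_0)^2(1+\lambda\xi)}.$$
Since $\mathrm E\xi_j=\mathrm Es^j$, (5) bounds the expectation of the $j$-th difference by $C\min(1,\lambda_j)^2/\sqrt k$. Summing over $j$, we find that $w'=-1/s_0$ satisfies $z(w')=z(w)+O(\sqrt k)$. In particular $r(w')<k$, by (4). Finally, by Cauchy–Schwarz,
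$$|z(w)-z(w')|=|w-w'|\,\Big|k-\sum_j\frac{\lambda_j^2}{(\lambda_j-w)(\lambda_j-w')}\Big|\ge|w-w'|\,k\big(1-\sqrt{1-\eta}\big).$$
Thus $|w-w'|\le C/\sqrt k$, and (5) completes the proof. □

### 2.3. The region that is hidden

We now prove a converse with the same boundary $r(w)=k$. Given numbers $x_0,\dots,x_n\ge0$, form $\Sigma'$ by appending to $\Sigma$ two zero eigenvalues and two copies of each $x_i$. Given $m>0$ and $\nu_i^\pm\ge0$, define two mean differences $\mu^\pm$. Each has coordinate $\sqrt m$ on the first two new directions, $(\nu_i^\pm)^{1/2}$ on the first copy of $x_i$, and zero elsewhere. The difference of their functions $G$ is
$$h(w)=\sum_i\frac{\nu_i^+-\nu_i^-}{x_i-w}.$$

**Lemma 5 (Information bound)** *Let $\Sigma_k$ have a profile, and fix a smooth Jordan domain $U$ with $\overline U\subset\Omega$. For all large $k$, and any of the above choices with every $x_i\in U$, the total variation distance between the laws of $(R\mu^+,R\Sigma'R^T)$ and $(R\mu^-,R\Sigma'R^T)$ is at most*
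$$\frac Cm\Big(\sqrt k\,\sup_{\partial U}|h|+\frac1k\sum_i|\nu_i^+-\nu_i^-|\Big).$$

The proof needs a second moment bound that loses no constant factor per matrix. Put $H_j=g_jg_j^T-I$. Let $J_1,\dots,J_B$ be disjoint finite sets of columns, and let $g,g'$ be two further independent columns. We write $\mathrm{Av}$ for the average over tuples $(a_1,a_2,\dots)$ of distinct elements of $\{1,\dots,B\}$.

**Lemma 6** *For $1\le i\le l\le B$, let $X_a^{(i)}=\sum_{j\in J_a}c_j^{(i)}H_j$, where $\sum_{j\in J_a}|c_j^{(i)}|^2\le v_i$ for every $a$. Then*
$$\mathrm E\big|\mathrm{Av}\;g^TX_{a_1}^{(1)}\cdots X_{a_l}^{(l)}g'\big|^2\le k\prod_{i=1}^l\frac{(k+2i)\,v_i}{B-i+1}.$$

**Proof.** Two terms of the average are orthogonal unless they use the same set of blocks. Fix the first term and sum over the $l!$ orderings in the second. We have $\mathrm E(H_j)_{pq}(H_j)_{p'q'}=\delta_{pp'}\delta_{qq'}+\delta_{pq'}\delta_{qp'}$. So each ordering gives $2^l$ contractions, with coefficients bounded by $\prod_i v_i$ by Cauchy–Schwarz.

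There are $2l+2$ index slots: two for each block, and one each for $g$ and $g'$. The first product pairs them by a fixed perfect matching. An ordering together with a contraction gives a second perfect matching. Both can be recovered from this matching by following the path from $g$ to $g'$. Summing over the indices gives $k^\ell$, where $\ell$ is the number of loops in the union of the two matchings. By Wick's formula, the sum of $k^\ell$ over all perfect matchings is
$$\mathrm E\|g\|^{2l+2}=k(k+2)\cdots(k+2l).$$
It remains to divide by the number of tuples. □

**Proof of Lemma 5.**

*Step 1: Fourier transforms.* For $\tau\in[0,1]$, let $b_\tau$ be the compressed mean with weights $(1-\tau)\nu_i^-+\tau\nu_i^+$, and let $W=R\Sigma'R^T$. For a purely imaginary vector $u$ and a purely imaginary symmetric matrix $\Theta$, put
$$e_\tau=\exp\big(u^Tb_\tau+\tfrac12\mathrm{Tr}\,\Theta W\big),\qquad C_x=(I-x\Theta)^{-1},\qquad\langle Z\rangle=\mathrm E[Ze_\tau]/\mathrm Ee_\tau .$$
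A column with eigenvalue $x$ and mean coordinate $\sqrt\nu$ contributes the factor $\det(C_x)^{1/2}\exp(\nu\,u^TC_xu/2)$ to $\mathrm Ee_\tau$. The bracket is multiplicative over functions of disjoint sets of columns. The two columns $g,g'$ with mean coordinate $\sqrt m$ satisfy $\langle g\rangle=\langle g'\rangle=\sqrt m\,u$. A column $\tilde g$ with eigenvalue $x$ and mean coordinate zero satisfies $\langle\tilde g\tilde g^T\rangle=C_x$.

Suppose that a single random variable $Z$ satisfies
$$\langle Z\rangle=m\sum_i(\nu_i^+-\nu_i^-)\,u^TC_{x_i}u\quad\text{for all }u,\Theta,\tau.\tag{6}$$
Then $\mathrm Ee_1-\mathrm Ee_0=(2m)^{-1}\int_0^1\mathrm E[Ze_\tau]\,d\tau$. By uniqueness of Fourier transforms, the total variation distance is at most $\mathrm E|Z|/(2m)$. We construct such a $Z$.

*Step 2: weights.* Let $p_j(w)=\lambda_j^2/(|\lambda_j-w|^2+\eta^2)$. For fixed $\eta$, $k^{-1}\sum_jp_j$ converges uniformly on $\overline U$ to a continuous function. These limits increase to $\Psi$ as $\eta\downarrow0$. By compactness, there are $\eta,\delta>0$ such that for large $k$,
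$$\sum_{j\in J}p_j\ge(1+2\delta)k\quad\text{on }\overline U,$$
where $J$ indexes finitely many non-zero eigenvalues of $\Sigma$.

Sort these eigenvalues and deal them cyclically into $B=\lfloor\sqrt k\rfloor$ blocks $J_a$. As a function of $\lambda_j$, $p_j$ has uniformly bounded variation, so the block sums $P_a=\sum_{j\in J_a}p_j$ differ by $O(1)$. Hence
$$1/P_a\le v:=\frac{B}{(1+\delta)k}.$$
For $j\in J_a$, put $\pi_j=p_j/P_a$. Then $\pi_j\le Cv$ and $|\bar\partial\pi_j|\le\pi_j/\eta$, where $\bar\partial=\partial/\partial\bar w$. Define
$$X_a=\sum_{j\in J_a}\pi_j\frac{w-\lambda_j}{\lambda_j}H_j,\qquad Y_a=\sum_{j\in J_a}\pi_jH_j .$$
The squared moduli of the coefficients of $X_a$ sum to at most $\sum\pi_j^2/p_j=1/P_a\le v$. Those of $Y_a$ and of $\bar\partial Y_a$ sum to at most $Cv$.

*Step 3: an almost analytic resolvent.* Let $M_a=\sum_{j\in J_a}\pi_jC_{\lambda_j}$. Since $\langle H_j\rangle=\lambda_j\Theta C_{\lambda_j}$ and the weights in a block sum to one,
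$$\langle I+Y_a\rangle=M_a,\qquad\langle X_a\rangle=\beta_a:=I-(I-w\Theta)M_a .$$
All these matrices commute. With $L=\lceil\log^2k\rceil$, put
$$\gamma(w)=\sum_{l=1}^L\mathrm{Av}\;\beta_{a_1}\cdots\beta_{a_{l-1}}M_{a_l}.$$
Telescoping, and then differentiating, gives
$$(I-w\Theta)\gamma=I-\mathrm{Av}\;\beta_{a_1}\cdots\beta_{a_L},\qquad\bar\partial\gamma=L\,\mathrm{Av}\;\beta_{a_1}\cdots\beta_{a_{L-1}}\bar\partial M_{a_L}.\tag{7}$$
In the second identity we cancelled $I-w\Theta$, which is invertible for all but finitely many $w$.

Let $\tilde g_i$ be the column of the second copy of $x_i$, and define
$$\begin{aligned}\Gamma(w)&=\sum_{l=1}^L\mathrm{Av}\;g^TX_{a_1}\cdots X_{a_{l-1}}(I+Y_{a_l})g',\\ \widetilde\Gamma(w)&=L\,\mathrm{Av}\;g^TX_{a_1}\cdots X_{a_{L-1}}(\bar\partial Y_{a_L})g',\\ \Gamma_i&=\mathrm{Av}\;g^TX_{a_1}(x_i)\cdots X_{a_L}(x_i)\,\tilde g_i\tilde g_i^Tg'.\end{aligned}$$
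By (7), their brackets are $m\,u^T\gamma u$, $m\,u^T(\bar\partial\gamma)u$ and $m\,u^T(C_{x_i}-\gamma(x_i))u$.

For $l\le L$ and large $k$, each factor in the product in Lemma 6 with $v_i=v$ is at most $\rho^2:=(1+\delta/2)^{-1}$. Also, $\tilde g_i\tilde g_i^Tg'$ has covariance $(k+2)I$. Therefore, uniformly on $\overline U$,
$$\|\Gamma\|_{L^2}\le C\sqrt k,\qquad\|\widetilde\Gamma\|_{L^2}+\|\Gamma_i\|_{L^2}\le CLk\rho^L\le1/k.\tag{8}$$

*Step 4: Cauchy–Pompeiu.* This formula gives
$$\sum_i(\nu_i^+-\nu_i^-)\gamma(x_i)=-\frac1{2\pi\mathrm i}\oint_{\partial U}h\gamma\,dw+\frac1\pi\int_Uh\,\bar\partial\gamma ,$$
where the last integral is with respect to area. Hence (6) holds for
$$Z=-\frac1{2\pi\mathrm i}\oint_{\partial U}h\Gamma\,dw+\frac1\pi\int_Uh\widetilde\Gamma+\sum_i(\nu_i^+-\nu_i^-)\Gamma_i .$$
Since $\int_U|h|\le C\sum_i|\nu_i^+-\nu_i^-|$, the lemma follows from (8). □

Step 4 is the usual calculus of almost analytic extensions (Dyn'kin, 1975). The new point is that the resolvent has such an extension made from the columns of $R$, with each extra factor costing about $\sqrt{k/r(w)}$.

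## 3. Application to Predicting the Error of Compressive Fisher Discriminants

We say that an estimate is *within the factor* $\kappa$ of a quantity if their ratio lies in $[1/\kappa,\kappa]$.

**Theorem 7 (Best factor for the class separation)** *Let $\Sigma_k$ have a profile, and fix $\epsilon,t_0\in(0,1)$.*

*(a) There is an estimator $\hat\Delta(t)$, computed from $(b,W)$ and not depending on the profile, with the following property. For any sequence of mean differences, with probability tending to one, $\hat\Delta(t)$ is within the factor*
$$\coth\Big(\frac{1-\epsilon}4\,\omega(t)\log k\Big)$$
*of $\Delta(t)$, simultaneously for all $0<t\le1$.*

*(b) One can append $O(\log k)$ bounded eigenvalues to $\Sigma_k$, some of them zero, and choose mean differences $\mu^\pm$ with the following properties. The two laws of $(b,W)$ are at total variation distance $o(1)$, and for large $k$ their separations satisfy*
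$$\sqrt{\frac{\Delta^+(t)}{\Delta^-(t)}}\ \ge\ \min\Big\{\coth\Big(\frac{1+\epsilon}4\,\omega(t)\log k\Big),\ k^c\Big\}\qquad(0<t\le t_0).\tag{9}$$
*Hence any estimator misses any smaller factor with probability at least $\frac12-o(1)$ on one of the two problems. This also holds for estimators that know $R$, in the worst case over isometric embeddings in a larger ambient space.*

The estimator in (a) works in the unit of variance of Definition 1, and uses no other knowledge of $\Sigma$. Part (b) holds even if the spectrum is known. It covers training sets of every size, since with class means $\pm\mu/2$ these can be simulated from $(b,W)$.

**Corollary 8 (Prediction at a larger dimension)** *Let $\Sigma_k$ have a profile, and let $K=K(k)$ satisfy $t_K\to0$ and*
$$r(-t_K)\le(1-\eta)K\tag{10}$$
*for a fixed $\eta>0$. Suppose that $\frac14\omega(t_K)\log k\to x\in[0,\infty]$.*

*(a) Given $t_K$, one can predict $\Delta_K$ within any fixed factor above $\coth x$, with probability tending to one. If $x=\infty$, that is, if $t_K\log^2k\to\infty$, then the error rate $\Phi(-\sqrt{\Delta_K}/2)$ can be predicted consistently without knowing $t_K$.*

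*(b) No fixed factor below $\coth x$ can be achieved on the pairs in Theorem 7(b). If $x<\infty$, then after a common rescaling of $\mu^\pm$, no predictor of the error rate is consistent on both problems.*

**Example 1** Let the non-zero eigenvalues be proportional to $(1+o(1))j^{-\alpha}$, uniformly in $j$, with $\alpha>1$. The eigenvalues appended in Theorem 7(b) preserve this form, because the non-zero ones enter at ranks at least $ck$. Riemann sums show that a profile exists, and that for $t\le 1$,
$$\mathrm{df}(t)\sim\frac{\alpha k}{\alpha-1}\,t^{-1/\alpha},\qquad r(-t)\sim\Big(1-\frac1\alpha\Big)\mathrm{df}(t).$$
So (10) holds and $t_K\asymp(k/K)^\alpha$. For $K\gg k$, the error rate is therefore consistently predictable over this class if and only if
$$K=o\big(k(\log k)^{2/\alpha}\big).$$

**Example 2** Take $\alpha=2$, the decay rate of the Brownian covariance. Then $z(w)/k\to w+2\sqrt{-w}$, so (4) gives $\Psi(w)=1/\mathrm{Re}\sqrt{-w}$. The map $\sqrt{-w}$ sends $\Omega\setminus[0,\infty)$ to a strip, and hence $\omega(t)=\sqrt t$ for $t\le1$. Since $\sqrt{t_K}\sim2k/K$, the best factor for predicting $\Delta_K$ at $K\asymp k\log k$ is asymptotically
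$$\coth\Big(\frac{k\log k}{2K}\Big).$$
The range $t>1$, which is reached by adding a ridge to $W$, corresponds only to $K<2k$.

### 3.1. Approximating the harmonic measure

**Lemma 9** *We have $\omega(t)\asymp\sqrt t$ on $(0,1]$. For any $\delta>0$ and $t_0<1$, the following sets exist and are symmetric about the real axis.*

*(i) A compact $E\subset\{\Psi<1\}\setminus\mathbb R$ such that the probability $\omega_E(t)$ of hitting $E$ before $[0,\infty)$, starting from $-t$, is at least $(1-\delta)\omega(t)$ on $(0,1]$.*

*(ii) Analytic Jordan domains with $[-t_0,A]\subset U\Subset U'\Subset\Omega$, for some $A>0$, such that the probability $\omega_U(t)$ of hitting $\partial U$ before $[0,A]$ lies between $\omega(t)$ and $(1+\delta)\omega(t)$ on $(0,t_0]$.*

**Proof.** The function $\Psi$ is lower semicontinuous, symmetric, and strictly decreasing in $|\mathrm{Im}\,w|$. So $\Omega$ is open. Its component $\Omega_0$ containing $0$ is a union of vertical segments over an interval $(-1,A^*)$, where $0<A^*\le\infty$. In particular $\Omega_0$ is simply connected, and its boundary has at most two real points, which Brownian motion almost surely avoids.

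If the motion leaves $\Omega_0$ before hitting $[0,\infty)$, the vertical ray pointing outwards from its exit point lies in $\{\Psi<1\}\setminus\mathbb R$, and the motion hits this ray immediately. Thus $\omega_E\uparrow\omega$ as $E$ exhausts that set. If instead it hits $[0,\infty)$ first, its path up to that time is compact in $\Omega_0$. Thus $\omega_U\downarrow\omega$ as $U\uparrow\Omega_0$ and $A\uparrow A^*$. For $U$ and $U'$ we take images of concentric discs under a symmetric Riemann map of $\Omega_0$.

These limits hold from every starting point in $\Omega_0\setminus[0,\infty)$. They are locally uniform, because the functions are bounded and harmonic. In the variable $\sqrt{-w}$, the functions are harmonic on a half-disc at the origin and vanish on its diameter. After odd reflection they converge in $C^1$ near the origin, and the limit has positive normal derivative there by Hopf's lemma. This proves $\omega(t)\asymp\sqrt t$ and uniform convergence of the ratios on $(0,t_0]$. On $[t_0,1]$, part (i) follows from Dini's theorem. □

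### 3.2. The upper bound

**Proof of Theorem 7(a).** Choose $\eta_k\to0$ so slowly that Lemma 3 applies with $C(\eta_k)\le\log k$, and put $\varepsilon_k=k^{-1/2}\log k$. Consider functions $F(w)=\int(x-w)^{-1}d\nu(x)$, where $\nu$ is a non-zero finite positive measure on $[0,\infty)$. Let $\mathcal C$ consist of those that satisfy
$$\big|F(-1/s(z))-b^T(W-z)^{-1}b\big|\le\varepsilon_kF(-1)\qquad\text{for all }z\in Z_{\eta_k}.$$
The estimator is
$$\hat\Delta(t)=\Big(\inf_{F\in\mathcal C}F(-t)\cdot\sup_{F\in\mathcal C}F(-t)\Big)^{1/2},$$
or $1$ if this is not a positive number. By Lemma 3 and Markov's inequality, $G\in\mathcal C$ with probability tending to one. It remains to compare two members of $\mathcal C$.

Take $E$ from Lemma 9 with $\delta=\epsilon/2$, and let $E^+$ be its upper half. By Lemma 4 and the mean value inequality, the analytic map $w\mapsto-1/s(z(w))$ tends to the identity in probability, uniformly on a neighbourhood of $E^+$. By Rouché's theorem and (4), with probability tending to one, every point of $E^+$ equals $-1/s(z)$ for some $z\in Z_{\eta_k}$.

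For $w\in E^+$, the numbers $(x-w)^{-1}$ with $x\ge0$ lie in a sector whose angle is bounded away from $\pi$. Hence $|F(w)|\ge cF(-1)$. By symmetry, any $F_1,F_2\in\mathcal C$ therefore satisfy $|F_1/F_2-1|\le C\varepsilon_k$ on all of $E$.

Both functions map the upper half-plane into itself and are positive on the negative axis. So $F_1/F_2$ omits $(-\infty,0]$, and
$$f=\frac{\sqrt{F_1/F_2}-1}{\sqrt{F_1/F_2}+1}$$
maps $\mathbb C\setminus[0,\infty)$ into the unit disc. The two-constants theorem (Ransford, 1995) gives $|f(-t)|\le(C\varepsilon_k)^{\omega_E(t)}$. Consequently
$$\sqrt{\frac{F_1(-t)}{F_2(-t)}}\le\frac{1+|f(-t)|}{1-|f(-t)|}\le\coth\Big(\frac{\omega_E(t)}2\log\frac1{C\varepsilon_k}\Big).$$
Since $\log(1/(C\varepsilon_k))\sim\frac12\log k$, this proves (a). □

### 3.3. The lower bound

**Proof of Theorem 7(b).** We construct a pair that nearly attains equality above. Fix a small $\delta>0$, and take $U,U',A$ from Lemma 9. Let $\psi$ map $U\setminus[0,A]$ conformally onto an annulus $\{q<|\psi|<1\}$, sending the slit to the unit circle. By symmetry we may take $\psi$ positive on the negative axis, so that $\psi(-t)=q^{\omega_U(t)}$.

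Choose $n\asymp\log k$ with $q^n\asymp k^{-1/2-3\delta}$, and put
$$f=\psi^n,\qquad S(w)=\frac1{\sqrt{w(w-A)}},\qquad F_\pm=S\,\frac{1\pm f}{1\mp f}.$$
Here $S$ is analytic off $[0,A]$ and positive on the negative axis.

*The two means.* Substitute $w=\frac A2-\frac A4(\zeta+\zeta^{-1})$ with $|\zeta|<1$. Then $S\,dw=d\zeta/\zeta$. By reflection, $\psi$ extends across $|\zeta|=1$, with $\psi(1/\zeta)=1/\psi(\zeta)$ and with $\zeta\psi'/\psi>0$ on the circle. Both factors of $F_\pm$ change sign under $\zeta\mapsto1/\zeta$. Thus $F_\pm$ is a meromorphic function of $w$ on all of $U$.

Its poles are simple, and lie at the points of $[0,A]$ where $f=\pm1$. The residue is $-2/|df/d\zeta|$ at an interior point, and half of that at an endpoint. There are $n+1$ such points $x_i$ in total. The sums of the principal parts therefore have the form
$$G_\pm(w)=\sum_i\frac{\nu_i^\pm}{x_i-w},\qquad0\le\nu_i^\pm\le C/n .$$
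We use these $x_i$ and $\nu_i^\pm$ in Lemma 5, with $m=k^{-2\delta}$.

*Indistinguishability.* On $\partial U$ we have $F_\pm-S=O(q^n)$. The Cauchy integral of $F_\pm-S$ over $\partial U$ equals $F_\pm-G_\pm$ inside $U$ and $S-G_\pm$ outside. Hence
$$\sup_{\partial U'}|G_+-G_-|=O(q^n),\qquad G_\pm(-t)=F_\pm(-t)+O(q^n)\quad(0<t\le t_0).\tag{11}$$
Lemma 5, applied on $U'$, bounds the total variation distance by $Ck^{2\delta}(k^{-3\delta}+k^{-1})=o(1)$.

*Separation.* Put $\theta=\frac n2\omega_U(t)\log(1/q)=(\frac14+\frac32\delta+o(1))\,\omega_U(t)\log k$. At $w=-t$ we have
$$F_+=S\coth\theta,\qquad F_-=S\tanh\theta,\qquad S\asymp t^{-1/2},\qquad\theta\asymp n\sqrt t .$$
It follows that $F_-\ge c$. Also $F_+-F_-\ge cq^{n\omega_U(t)}\gg q^n$, because $\omega_U$ is bounded away from $1$ on $(0,t_0]$. Since $\Delta^\pm(t)=G_\pm(-t)+2m/t$, (11) gives, uniformly in $t$,
$$\frac{\Delta^+(t)}{\Delta^-(t)}-1=(1+o(1))\,\frac{F_+-F_-}{F_-+2m/t}.$$
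If $t\ge k^{-\delta}$, the right side is $(1+o(1))/\sinh^2\theta\ge1/\sinh^2((1+\delta)\theta)$. The ratio is then at least $\coth^2((1+\delta)\theta)$. If $t<k^{-\delta}$, then $F_+\asymp1/(nt)$ and $F_-\asymp n$, so the ratio is at least $c/(n^2t+nm)\ge k^{\delta/2}$. Taking $\delta$ small proves (9). No single number is within a smaller factor of both separations, which gives the claim about estimators.

*Knowledge of $R$.* The proof of Lemma 5 uses finitely many coordinates, and remains valid with the others deleted. Embed these coordinates in $\mathbb R^{d_1}$ by a uniformly random isometry $O$, and keep the others in a separate summand. Let $R_1$ be the block of $R$ that acts on $\mathbb R^{d_1}$.

Given $R$, the matrix $R_1O$ is distributed as $(R_1R_1^T)^{1/2}$ times the first $k$ rows of $O$. As $d_1\to\infty$, we have $R_1R_1^T/d_1\to I$, and those rows multiplied by $\sqrt{d_1}$ tend in total variation to a standard Gaussian matrix (Diaconis et al., 1992). So for large enough $d_1$, the pair $(R,R_1O)$ is within $o(1)$ of an independent pair. The two laws of $(R,b,W)$ are then also at distance $o(1)$. □

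### 3.4. From the ridge to the compressive dimension

**Proof of Corollary 8.** We first prove the ridge equivalence in the dimension-free form that we need:
$$K\to\infty\ \text{ and (10) imply }\ \Delta_K/\Delta(t_K)\to1\ \text{ in probability.}\tag{12}$$
A termwise comparison shows that for $\theta>0$,
$$|\mathrm{df}(\theta t_K)-K|\ge\frac{|\theta-1|}{\max(1,\theta)}\big(K-r(-t_K)\big)\ge\frac{|\theta-1|}{\max(1,\theta)}\,\eta K.\tag{13}$$

To prove (12), rescale so that $t_K=1$, and use the notation of Section 2 with $K$ in place of $k$. By (13), $\sum_j\min(1,2\lambda_j)\ge\mathrm{df}(1/2)\ge(1+\eta/2)K$. Lemma 2, applied to $\min(I,2\Sigma)$, gives $\lambda_{\min}(W)\ge cK$ with probability tending to one.

We have $z(-1)=0$. On a small fixed disc about $-1$, therefore, $|z(w)|\le cK/2$ and $r(w)\le(1-\eta/2)K$. On the event above, the function
$$e(w)=\big(b^T(W-z(w))^{-1}b-G(w)\big)/G(-1)$$
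is analytic on this disc. By Lemmas 3 and 4, it tends to zero in probability at each point of the open upper half-disc. The modulus of $b^T(W-z(w))^{-1}b$ varies by at most a factor $3$ over the disc, so $e$ is uniformly bounded with probability tending to one. Vitali's theorem, applied along almost surely convergent subsequences, gives $e(-1)\to0$. This is (12).

By (13), appending $O(\log k)=o(K)$ eigenvalues changes $t_K$ by a factor $1+o(1)$, and preserves (10) with $\eta/2$. The claims about fixed factors now follow from Theorem 7 and (12). If $x<\infty$, rescale both means so that $\Delta^-(t_K)=1$. Then $\Delta^+(t_K)\ge1+c$, so the two error rates stay a constant apart.

Finally let $x=\infty$. By the second claim of Lemma 3, the construction in Section 3.2 also gives an estimator $\widehat{\mathrm{df}}(t)$ with the same guarantee. Both estimators have relative error tending to zero in probability, uniformly on $[t_K/2,1]$. By (13), $\hat t=\sup\{t\le1:\widehat{\mathrm{df}}(t)\ge K\}$ satisfies $\hat t/t_K\to1$. Hence $\hat\Delta(\hat t)/\Delta_K\to1$ in probability. Since $\Phi(-\sqrt\Delta/2)$ is uniformly continuous in $\log\Delta$, the predicted error rate is consistent. ■

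## 4. Conclusions

For Gaussian classes with a shared covariance whose spectrum has a profile, we found how far the accuracy of compressive FLD can be extrapolated beyond the observed dimension. The compressed problem reveals $\mu^T(\Sigma-w)^{-1}\mu$ where the effective dimension at $w$ is below $k$, and analytic continuation from that region is asymptotically minimax. The resulting horizon is a ridge of order $1/\log^2k$, and the best factor at that horizon is explicit.

The upper bound assumes that the compressed mean and covariance are known exactly, and we have not determined how many training points it needs. Unequal class covariances, non-Gaussian projections and degenerate profiles also remain open.
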